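# Knapsack polytopes described by partition cover inequalities of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask when the partition cover inequalities of order at most $q$, together with the variable bounds, completely describe a binary knapsack polytope. For every fixed $q$, we decide this in polynomial time from the weights and the capacity, and we produce the description whenever it exists. For fixed $q$, such a polytope on $n$ items has $O(n^q)$ minimal covers, which is best possible, and $O(n^{3q-2})$ facets. The algorithm rests on two structural results. First, the items of such a knapsack can be arranged so that every maximal packing omits initial segments of $O(q^2)$ fixed chains and only $O(q^2)$ other items. Second, any knapsack with this structure that needs an inequality of order above $q$ has, on some coordinate face, a facet whose order exceeds $q$ but is bounded in terms of $q$. When $q$ is given in binary as part of the input, the question is coNP-hard.

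**Keywords:** Knapsack polytope, Partition cover inequalities, Facets, Complete linear description, Recognition algorithm

## 1 Introduction

The binary knapsack polytope (KP) is the convex hull of the incidence vectors of the item sets that fit within a given capacity. Its best-known valid inequalities are the cover inequalities (CIs) and their liftings (Balas, 1975; Wolsey, 1975). Anand, Jayaswal and Srirangacharyulu (preprint) split a non-minimal cover into $q$ parts and obtain the $q$-partition cover inequalities (PCIs). We call $q$ the *order* of such an inequality, so that CIs have order 1.

Anand et al. also run a convex hull code on a 15-item knapsack from a fixed-charge transportation problem, and all 29 nontrivial facets they report have order at most 4. If the order is unrestricted, every nontrivial facet of every knapsack has the form of a PCI. The notable feature of their example is therefore that the order stays small. This leads to our question: *which knapsacks are completely described by PCIs of order at most $q$, and can this be recognized without computing the convex hull?*

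Earlier work on this question concerns $q=1$. Laurent and Sassano (1992) characterize the weights whose minimal covers have the max-flow min-cut property for every capacity, in which case CIs describe KP. Bhowmik et al. (2026) give a class of knapsack sets described by minimal CIs, together with conditions that rule out such a description. Complete descriptions are also known for special weight patterns (Weismantel, 1997).

For larger $q$, the literature treats individual inequalities. After complementing the variables, PCIs are the bounded-coefficient inequalities for minimum knapsack studied by Faenza et al. (2018) and Bienstock and Zuckerberg (2018), who separate them approximately. Exact separation is NP-hard already for CIs (Klabjan et al., 1998). Chen and Zhu (2022) test in polynomial time whether a given inequality with a fixed number of distinct coefficients defines a facet. The largest order that a polytope needs is the *gap* of Benchetrit et al. (2018), who use it to bound the Chvátal–Gomory rank. We know of no earlier polynomial-time test for gap at most $q$ on knapsacks, for any $q\ge2$.

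In this paper, we give such a test for every fixed $q$. There are two difficulties. A knapsack can have exponentially many facets of order at most $q$, and even a short list of them does not show that no other facet exists. Theorem 1 removes the first difficulty by bounding the number of facets whenever the answer is positive. Theorems 2–4 remove the second by reducing the question to inequalities whose order is bounded in terms of $q$.

Section 2 develops the structure theory. Section 3 gives the algorithm and the hardness result, and Section 4 concludes.

## 2 Complete Descriptions by Partition Cover Inequalities

Let $N=\{1,\dots,n\}$. Let $a_1\ge\dots\ge a_n>0$ and $b$ be rational with $a_1\le b<\sum_i a_i$, and let
$$KP=\mathrm{conv}\Big\{y\in\{0,1\}^N:\sum_{i\in N} a_iy_i\le b\Big\}.$$
For disjoint, possibly empty, sets $C_1,\dots,C_p$, we call
$$\sum_{j=1}^p j\sum_{i\in C_j}y_i\le\sum_{j=1}^p j|C_j|-p \tag{PCI}$$
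a *PCI of order $p$* whenever it is valid for KP. Anand et al. give explicit conditions that ensure validity for $p\le6$; we admit every valid inequality of this form. In the variables $z=1-y$, it reads $w\cdot z\ge p$ with $w\in\{0,\dots,p\}^N$. We say that KP is **$q$-complete** if the bounds $0\le y\le1$ and the PCIs of order at most $q$ describe it.

Our notation is as follows.

| Symbol | Meaning |
|---|---|
| $[\ell]$, $x(S)$ | $\{1,\dots,\ell\}$ and $\sum_{i\in S}x_i$ |
| $S+j$, $S-j$ | $S\cup\{j\}$ and $S\setminus\{j\}$ |
| $\lambda$ | the surplus $a(N)-b$ |
| $\sigma(S)$ | $a(S)-\lambda$; the set $S$ is *heavy* if $\sigma(S)\ge0$, and *light* otherwise |
| $Q$ | $\{w\in\mathbb R^N_+: w(S)\ge1\text{ for every heavy }S\}$ |
| order of $w$ | the least positive integer $p$ for which $pw$ is integral |
| $\kappa$ | the largest order of a vertex of $Q$ |
| $KP^C$ | $\{y\in KP: y_i=0\text{ for all }i\notin C\}$ |

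Heavy sets are the complements of feasible packings, and light sets are the complements of covers. A set $S$ is *tight* at $w$ if $w(S)=1$. We use two simple facts throughout.

- If $S$ is heavy, $j\in S$, $i\notin S$ and $i<j$, then $S-j+i$ is heavy.
- If $v$ is a vertex of $Q$ and $v_j>0$, then $j$ lies in a tight minimal heavy set. In particular, $v\le1$.

For disjoint $U,Z\subseteq N$, the *minor* $(U,Z)$ has the items $U$, in their original order, and surplus $\lambda-a(Z)$. The items of $Z$ are *contracted*, and those outside $U\cup Z$ are *deleted*. The polyhedron of the minor is
$$Q(U,Z)=\{w\in\mathbb R^U_+: w(S\cap U)\ge1\text{ for every minimal heavy }S\subseteq U\cup Z\}.$$
The minor is *proper* if $Z$ is light and $U\cup Z$ is heavy. Propositions 1(a), 2 and 3 do not use the assumption $a_1\le b$, so they also apply to proper minors.

**Proposition 1.**

*(a) Every vertex of $Q(U,Z)$ is the restriction to $U$ of a vertex of $Q$ of the same order. Hence $\kappa$ does not increase when we pass to a proper minor.*

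*(b) Every facet of KP other than a bound is given by $v\cdot z\ge1$ for a vertex $v$ of $Q$. Moreover, KP is $q$-complete if and only if $\kappa\le q$.*

*Proof.* (a) We use sequential lifting. To restore a deleted item $j$ to a vertex $w$, give $w_j$ the least value for which the extended vector lies in $Q(U+j,Z)$. This value is $0$ or $1-w(T)$ for some $T\subseteq U$, so the order is unchanged. A constraint involving $w_j$ becomes tight, so the new vector is a vertex. Once all deleted items are restored, we have a vertex of $Q(N\setminus Z,Z)$, which is the face of $Q$ on which $w|_Z=0$.

(b) KP is full-dimensional and down-monotone. A facet other than a bound can therefore be written as $v\cdot z\ge1$ with $v\in Q$. It has $n$ linearly independent tight heavy sets, so $v$ is a vertex. Multiplying by the order of $v$ gives a PCI of that order. Thus $\kappa\le q$ implies $q$-completeness.

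Conversely, let KP be $q$-complete, and let $v$ be a vertex with support $C$. Then $v|_C$ is a positive vertex of $Q(C,N\setminus C)$. Hence $v\cdot z\ge1$ defines a facet of $KP^C$, which is full-dimensional in $\mathbb R^C$. Substituting $z_i=1$ for $i\notin C$ in the description of KP describes $KP^C$ by bounds and by integral inequalities with right-hand sides at most $q$. One of the latter is a positive multiple of $v\cdot z\ge1$, so $v$ has order at most $q$. ∎

**Example 1.** Let $a=(12,10,9,4,2,1)$ and $b=22$, so that $\lambda=16$. The minimal heavy sets are $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{1,4\}$, $\{2,4,5\}$ and $\{3,4,5,6\}$. In the coordinates $w_1,w_2,w_3,w_4,w_4+w_5,w_4+w_5+w_6$, each constraint of $Q$ has at most two nonzero coefficients, each $\pm1$. All vertices are therefore half-integral. The vertex $(\frac12,\frac12,\frac12,\frac12,0,0)$ gives the facet $y_1+y_2+y_3+y_4\le2$, so $\kappa=2$.

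We now decide on the items one at a time, from the heaviest down. A set $X\subseteq[\ell]$ is **live at $\ell$** if $X$ is light and $X\cup\{\ell+1,\dots,n\}$ is heavy. In that case $X\cap[k]$ is live at $k$ for every $k\le\ell$. An item $i\in X$ is **optional** for $X$ if $X\cap[i-1]$ is live at $i$.

**Proposition 2.** *A live set has at most $\kappa-1$ optional items.*

*Proof.* Let $X$ be live at $\ell$. For $0\le i\le\ell$, let $\kappa_i$ be the value of $\kappa$ for the proper minor $(N\setminus[i],X\cap[i])$. By Proposition 1(a),
$$\kappa=\kappa_0\ge\dots\ge\kappa_\ell\ge1.$$
It suffices to show that $\kappa_{i-1}>\kappa_i$ when $i$ is optional. Working in the minor with index $i-1$, we may assume that $i=1$. Then $\{1\}$ is light and $N-1$ is heavy.

Let $v$ be a vertex of $Q(N-1,\{1\})$ of order $p$, and put $w=pv$. Some set is tight at $v$, so the greatest common divisor of the entries of $w$ divides $p$. By the minimality of $p$, it equals 1.

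Let $S$ minimize $w(S)$ over the heavy subsets of $N-1$, and put $p'=w(S)\ge p$. Choose $j\in S$ with $w_j>0$. Since $S-j+1$ is heavy, we have $p'-w_j\ge p$, and so $p'>p$.

The vector $(p'-p,\,w)/p'$ lies in $Q$ and has order $p'$. The constraints tight at $v$, with item 1 added to each tight set, are tight at this vector. They define the line $\{(\theta,(1-\theta)v):\theta\in\mathbb R\}$, and the tight set $S$ singles out one point of this line. The vector is thus a vertex of order greater than $p$. ∎

**Theorem 1.** *Suppose that KP is $q$-complete.*

*(a) There are at most $\sum_{j=1}^q\binom nj\le(n+1)^q$ pairs $(\ell,X)$ with $X$ live at $\ell$. The same bound holds for the number of minimal covers and for the number of minimal heavy sets.*

*(b) KP has at most $q^q(n+1)^{3q-2}$ facets other than the bounds.*

*Proof.* (a) A set $X$ live at $\ell$ can be recovered from $\ell$ and its optional items by scanning $i=1,\dots,\ell$. If $X\cap[i-1]$ is not live at $i$, then $i\in X$. Otherwise $i\in X$ exactly when $i$ is optional. By Proposition 2, the number of pairs is at most
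$$\sum_{\ell=0}^{n-1}\sum_{j=0}^{q-1}\binom\ell j=\sum_{j=1}^q\binom nj.$$
If $S$ is a minimal heavy set with last item $r$, then $S-r$ is live at $r-1$. If $C$ is a minimal cover with last item $r$, then $[r-1]\setminus C$ is live at $r-1$. Both maps are injective.

(b) We count the vertices of $Q$. Let $v$ be a vertex of order $p\le q$ with support $C$, and put $w=pv$ and $Z=N\setminus C$.

Let $r$ be the last item of $C$. Choose $T\subseteq C$ with $r\in T$, $w(T)=p$ and $T\cup Z$ heavy. The set $(T-r)\cup Z$ is light, and adding any further item makes it heavy. So $C$ is the union of a minimal cover and the set $T-r$, which has at most $q-1$ items. This leaves at most $(n+1)^{2q-1}$ supports.

Now fix $C$. For $0\le t<p$, let $S_t$ be a subset of $C$ of maximum $a$-weight subject to $w(S_t)\le t$. We break ties by a fixed small perturbation of $a$ that makes all subset sums distinct. Note that $S_0=\emptyset$.

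Suppose that $j\in S_t$ belongs to none of $S_0,\dots,S_{t-1}$. Then $S_{t-w_j}+j$ is a candidate for $S_t$, and $S_t-j$ is a candidate for $S_{t-w_j}$. Hence $S_t=S_{t-w_j}+j$, and $j$ is the only new item of $S_t$. It follows that $D=S_0\cup\dots\cup S_{p-1}$ has at most $q-1$ items. The sets $S_t$ are determined by $D$ and $w|_D$.

For $j\in C\setminus D$, we claim that $p-w_j$ is the least $t$ for which $(Z\cup S_t)+j$ is heavy. No smaller $t$ works, because $v\in Q$. The value $t=p-w_j$ works, because $j$ lies in a set that is tight at $v$. Thus $C$, $p$, $D$ and $w|_D$ determine $v$, and each support carries at most $q(nq+1)^{q-1}\le q^q(n+1)^{q-1}$ vertices. ∎

**Example 2.** Fix $q$, and let $m\ge\max(q,2)$. Take item 1 of weight $q$, $m$ items of weight 1, and $m$ small items of weight $1/m$. Let $b=m+1$, so that $\lambda=q$.

The minimal heavy sets are $\{1\}$, any $q$ unit items, and any $q-1$ unit items together with all the small items. A vertex of $Q$ thus equals 1 on item 1 and is positive on at most one small item. What remains is a vertex of the polyhedron $Q$ for $m+1$ unit items with surplus $q$. That knapsack is described by the bounds and the single PCI $\sum_i z_i\ge q$. Hence $\kappa\le q$.

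Removing from $N$ any $q-1$ unit items and all but one of the small items leaves a minimal cover $C$. Its CI is tight on $\{1\}$, on $\{1,i\}$ for $i\notin C$, and on $(N\setminus C)+j$ for $j\in C$. These sets have rank $n$, so the CI defines a facet. We obtain $m\binom m{q-1}=\Omega(n^q)$ minimal covers and as many facets. The exponent in Theorem 1(a) is therefore best possible, and the one in Theorem 1(b) is within a factor of 3.

Our next aim is to show that all sets live at the same level are nearly equal. The main tool places many heavy sets of small slack $\sigma$ on a common vertex of $Q$.

**Proposition 3.** *Let $\kappa\le q$. Fix an item $r$, let $\mathcal H$ be the family of heavy sets containing $r$, and let $S_0$ be a minimum-weight member of $\mathcal H$. Let $\emptyset\ne I\subseteq S_0\cap[r-1]$. For each $i\in I$, suppose that some member of $\mathcal H$ avoids $i$, and let $S_i$ be one of minimum weight. If $\sum_{i\in I}\sigma(S_i)<a_r$, then:*

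*(a) $|I|\le q-1$;*

*(b) when $I=\{i\}$, each of $S_0\setminus S_i$ and $S_i\setminus S_0$ has at most $q-1$ items in $[r-1]$.*

*Proof.* Choose $\pi\in\mathbb R^I_+$ to maximize $\pi(I)$ subject to
$$\pi(I\setminus T)\le\sigma(T)-\sigma(S_0)\qquad\text{for all }T\in\mathcal H. \tag{1}$$
The vector $\pi=0$ is feasible, and (1) gives $\pi_i\le\sigma(S_i)-\sigma(S_0)$, so a maximizer exists. Extend $\pi$ by zeros and put $c=a+\pi$.

Let $\mathcal F$ be the family of sets $T\in\mathcal H$ for which (1) holds with equality. These are exactly the minimizers of $c$ over $\mathcal H$, and $S_0$ is one of them. By maximality, each $i\in I$ is avoided by some member of $\mathcal F$. If $I=\{i\}$, then $\pi_i=\sigma(S_i)-\sigma(S_0)$, so $S_i\in\mathcal F$.

Every $T\in\mathcal F$ satisfies
$$\sigma(T)\le\sigma(S_0)+\pi(I)\le\sum_{i\in I}\sigma(S_i)<a_r,$$
so $T-r$ is light. Put $\gamma=c(S_0-r)$. If $T$ is heavy and avoids $r$, then $T+r\in\mathcal H\setminus\mathcal F$, and hence $c(T)>\gamma$. Replace $c_r$ by a sufficiently small $\varepsilon>0$ and divide the vector by $\gamma+\varepsilon$. This gives a point $u\in Q$ with $u_r>0$ at which every member of $\mathcal F$ is tight.

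Write $u$ as a convex combination of vertices, with positive multipliers, plus a nonnegative vector. Every member of $\mathcal F$ is tight at each of these vertices. The nonnegative vector vanishes on $S_0$, which contains $r$. So one of the vertices, say $v$, has $v_r>0$, and therefore $v_r\ge1/q$.

If $j<r$ is avoided by some $T\in\mathcal F$, then $T-r+j$ is heavy, so $v_j\ge v_r\ge1/q$. Each $S\in\mathcal F$ contains $r$ and has $v(S)=1$. It therefore contains at most $q-1$ such items $j$. Both statements follow. ∎

For each level $\ell$ that has live sets, let $K_\ell$ be their intersection. The **spread** of the knapsack is the maximum of $|X\setminus K_\ell|$ over all $\ell$ and all $X$ live at $\ell$.

**Theorem 2.** *If KP is $q$-complete, then its spread is at most $7q^2$.*

*Proof.* Fix a level $\ell$ that has live sets. Put $r=\ell+1$, and define $\mathcal H$ and $S_0$ as in Proposition 3. Every set $X$ live at $\ell$ equals $T_X\cap[\ell]$ for some $T_X\in\mathcal H$ with $\sigma(T_X)<a_r$. To obtain $T_X$, add the items $r,r+1,\dots$ to $X$ until it becomes heavy.

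Let $V=(S_0\cap[\ell])\setminus K_\ell$. For $i\in V$, let $S_i$ be a minimum-weight member of $\mathcal H$ avoiding $i$. Some live set avoids $i$, so $S_i$ exists and $\sigma(S_0)\le\sigma(S_i)<a_r$. Proposition 3(b) gives
$$|V\setminus S_i|\le q-1\qquad\text{for all }i\in V. \tag{2}$$
Split $V$ into $V_1=\{i\in V:a_i<qa_r\}$ and $V_2=V\setminus V_1$.

*Step 1: $|V_1|\le3q-2$.* Suppose otherwise. Let $h$ be the first item of $V_1$, and let $J=V_1\cap S_h$. By (2), $|J|\ge2q$. The minor $(J+h,\,S_h\setminus J)$ has surplus $a(J)-\sigma(S_h)>0$, and it is proper.

A subset of $J+h$ is heavy in this minor exactly when the items it omits weigh at most $a_h+\sigma(S_h)$. This number lies in $[a_h,(q+1)a_r)$, and every item of the minor has weight between $a_r$ and $a_h$. So omitting any one item leaves a heavy set, while omitting any $q+1$ items leaves a light set. The minor has at least $2q+1$ items. Its first $q$ items therefore form a live set in which every item is optional. This contradicts Proposition 2.

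*Step 2: $|V_2|\le4q-1$.* Suppose otherwise. Let $I_0$ consist of the first $2q$ items of $V_2$, and let $R$ consist of the last $2q$. By (2), each $S_i$ with $i\in I_0$ contains more than half of $R$. Hence there are $r'\in R$ and $I\subseteq I_0$ with $|I|=q$ such that $r'\in S_i$ for all $i\in I$.

Now contract $r$. The resulting minor is proper, because $S_0-r'$ is light and contains $r$. In this minor, $S_0-r$ is a minimum-weight heavy set, and $S_i-r$ is a minimum-weight heavy set avoiding $i$. For $i\in I$, these sets all contain $r'$. Their slacks are unchanged, and
$$\sum_{i\in I}\sigma(S_i)<qa_r\le a_{r'}.$$
Proposition 3(a), applied in the minor to the item $r'$, gives $|I|\le q-1$, a contradiction. Together, Steps 1 and 2 give $|V|\le7q-3$.

*Step 3: an arbitrary live set.* Let $X$ be live at $\ell$, and put $D=(S_0\cap[\ell])\setminus X$, which is a subset of $V$. Delete all items of $[\ell]\setminus(X\cup S_0)$, and then delete the items of $D$ one at a time. The set $T_X$ survives throughout. So every minor obtained is proper and has a heavy set containing $r$ with slack below $a_r$.

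We maintain a minimum-weight surviving member $T$ of $\mathcal H$, starting from $T=S_0$, and replace it only when one of its items is deleted. By Proposition 3(b), applied in the minor just before that deletion, each replacement brings in at most $q-1$ items of $[\ell]$. At the end,
$$T\cap[\ell]\subseteq X\qquad\text{and}\qquad|(T\cap[\ell])\setminus S_0|\le(q-1)|V|.$$

Each $i\in X\setminus T$ is optional for $X$, since $(X\cap[i-1])\cup\{i+1,\dots,n\}$ contains the heavy set $T$. Hence $|X\setminus T|\le q-1$. Every item of $X\setminus K_\ell$ lies in $V$, in $(T\cap[\ell])\setminus S_0$, or in $X\setminus T$. Therefore
$$|X\setminus K_\ell|\le q|V|+q-1\le7q^2.$$ ∎

Small spread has a direct combinatorial meaning. For $s\ge1$, an **$s$-decomposition** is a partition $N=A\cup B$, together with a partition of $A$ into at most $s$ *chains*, each ordered by index. We require that every minimal heavy set

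- meets each chain in an initial segment, possibly empty, and
- contains at most $s$ items of $B$.

**Proposition 4.** *If the spread is at most $s-1$, then an $s$-decomposition exists and can be computed from the live sets.*

*Proof.* Let $m$ be the last level that has live sets. Put $A=K_m$ and $B=N\setminus A$. Since initial parts of live sets are live, $K_\ell\subseteq A$ for all $\ell\le m$.

If $S$ is a minimal heavy set and $j\in S$, then $S\cap[j-1]$ is live at $j-1$, and so $K_{j-1}\subseteq S$. Taking $j$ to be the last item of $S$ shows that $|S\cap B|\le s$.

For $j\in A$, the set $A\cap[j-1]$ is contained in a set live at $j-1$. At most $s-1$ of its items therefore lie outside $K_{j-1}$. Process the items $j\in A$ in increasing order. If there are fewer than $s$ chains, start a new one with $j$. Otherwise some chain ends in an item of $K_{j-1}$, and we append $j$ to that chain. Every minimal heavy set containing $j$ then contains its predecessor in the chain. ∎

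**Example 1 (Continued).** The live sets at level 4 are $\{2,4\}$ and $\{3,4\}$, and the only live set at level 5 is $\{3,4,5\}$. At the earlier levels, every live set has at most one item. The spread is 1, and Proposition 4 gives the chains $(3)$ and $(4,5)$, with $B=\{1,2,6\}$.

The number of *changes* of a vector along $B$ is the number of pairs of consecutive items of $B$ on which it takes different values. Part (b) below adapts the near-monotonicity argument of Bienstock and Zuckerberg (2018, Theorem 16).

**Proposition 5.** *Suppose that an $s$-decomposition is given.*

*(a) A vertex $v$ of $Q$ of order $p$ has at most $sp$ nonzero entries on $A$, and $v(S)\le2s$ for every minimal heavy set $S$.*

*(b) Let $u\in Q$ have entries in $\Omega\cup\{0\}$, where $\Omega$ is a set of $d$ positive numbers. Suppose that no entry on $B$ can be replaced by a smaller element of $\Omega\cup\{0\}$ without leaving $Q$. Then $u$ has at most $2sd$ changes along $B$. In particular, a vertex of order $p$ has at most $2sp$ changes.*

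*Proof.* (a) The last item of a chain on which $v$ is positive lies in a tight minimal heavy set. That set contains all earlier items of the chain. So $v$ sums to at most 1 on each chain, and both claims follow from this and $v\le1$.

(b) Let $\omega\in\Omega$, and suppose that $B_\omega=\{i\in B:u_i\ge\omega\}$ is nonempty, with last item $j$. Let $\omega'$ be the largest element of $\Omega\cup\{0\}$ below $u_j$. By assumption, some minimal heavy set $S\ni j$ satisfies $u(S)-u_j+\omega'<1$.

Any $i<j$ with $u_i<\omega$ has $u_i\le\omega'$. Such an item must belong to $S$, since otherwise the heavy set $S-j+i$ would have $u$-value below 1. Hence $B_\omega$ is an initial segment of $B$ with at most $s-1$ items removed, and its indicator has fewer than $2s$ changes. Every change of $u$ is a change of one of these $d$ indicators. ∎

We can now show that the orders of the vertices cannot jump far. As in Lehman's (1990) work on ideal matrices, we examine a minimal offending minor.

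**Theorem 3.** *Suppose that an $s$-decomposition exists and that $\kappa>q$. Put*
$$M=(8s^2q)^{2s+2}.$$
*Then some $Q(U,Z)$ has a vertex $w$ such that:*

*(a) the order of $w$ is greater than $q$ and at most $M$;*

*(b) $|U\cap A|\le4s^2q$, and $w$ takes at most $13s^2q$ distinct values.*

*Proof.* Choose $(U,Z)$ with $|U|$ minimum such that $Q(U,Z)$ has a vertex $w$ of order greater than $q$. Then $w>0$, since an item with a zero entry could be contracted. So there is a family $\mathcal S$ of $|U|$ minimal heavy subsets of $U\cup Z$ whose traces on $U$ are tight at $w$ and linearly independent.

The *successor* of $i\in U\cap A$ is the next item of $U$ in its chain, if there is one. Items of $B$ have no successor. A set *stops* at $i\in U$ if it contains $i$ but no successor of $i$. Each member of $\mathcal S$ stops at no more than $2s$ items. Since $|\mathcal S|=|U|$, there is an item $i\in U$ at which at most $2s$ members of $\mathcal S$ stop. We use it to form a smaller minor $(U',Z')$ and a point $w'\in Q(U',Z')$.

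*Case 1: $i$ has no successor.* Delete $i$, and let $w'$ be the restriction of $w$. The members of $\mathcal S$ that do not stop at $i$ avoid $i$.

*Case 2: $i$ has a successor $j$.* Contract $j$, put $w'_i=w_i+w_j$, and keep the other entries. Every minimal heavy set containing $j$ also contains $i$, so $w'$ is feasible. The members of $\mathcal S$ that do not stop at $i$ contain both of $i,j$ or neither.

In both cases, these members remain tight at $w'$. Their traces also remain independent, because we have removed only a zero column or a repeated column from their incidence matrix. There are at least $|U|-2s$ of them, and $|U'|=|U|-1$. Hence $w'$ lies in a face of $Q(U',Z')$ of dimension at most $2s-1$.

By Carathéodory's theorem, $w'$ is a combination of at most $2s$ vertices and extreme rays of $Q(U',Z')$. The extreme rays are unit vectors. The vertices have order at most $q$ by the choice of $U$, and Proposition 1(a) extends them to vertices of $Q$ of the same order. At most two more unit vectors correct the coordinates $i$ and $j$. After discarding dependent vectors, we obtain
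$$w=\sum_{t=1}^d\theta_t\,g^t|_U,\qquad d\le2s+2\le4s. \tag{3}$$
Here the restrictions $g^t|_U$ are linearly independent. Each $g^t$ is either a unit vector or $pv$ for a vertex $v$ of $Q$ of order $p\le q$.

(a) The multipliers satisfy $\sum_t\theta_tg^t(S\cap U)=1$ for all $S\in\mathcal S$. This system has rank $d$, because the traces of $\mathcal S$ span $\mathbb R^U$. By Proposition 5(a), its coefficients are integers in $[0,2sq]$. By Cramer's rule, the $\theta_t$ have a common denominator of at most $d!\,(2sq)^d\le M$. The $g^t$ are integral, so $w$ has order at most $M$.

(b) By Proposition 5, each $g^t$ has at most $sq$ nonzero entries on $A$ and at most $2sq$ changes along $B$. Since $w>0$, equation (3) gives $|U\cap A|\le4s^2q$. It also shows that $w$ takes at most $8s^2q+1$ values on $U\cap B$. The total number of values is at most $13s^2q$. ∎

**Theorem 4.** *Let $s=7q^2+1$ and $M=(8s^2q)^{2s+2}$. Then KP is $q$-complete if and only if both of the following hold:*

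*(a) the spread is at most $7q^2$;*

*(b) no vertex of $Q$ has order in $\{q+1,\dots,M\}$.*

*Proof.* Necessity follows from Theorem 2 and Proposition 1(b). Conversely, (a) gives an $s$-decomposition by Proposition 4. If $\kappa>q$, then Theorem 3 and Proposition 1(a) give a vertex that violates (b). ∎

**Remark 1.** By the proof of Proposition 1(b), a vertex that violates (b) defines a facet of some $KP^C$. Neither condition of Theorem 4 can be dropped.

(a) Take one item of weight $m-1$ and $m$ items of weight 1, with $b=m-1$. The minimal heavy sets form Lehman's degenerate projective plane, and the only fractional vertex of $Q$ is $a/m$. So the only orders are 1 and $m$, and condition (b) holds for every $m>M$.

(b) Benchetrit et al. (2018, Proposition 7) give knapsacks in which any seven items form a heavy set, while $\kappa$ is exponential in $n$. These have spread at most 6.

## 3 Recognition Problem

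Section 3.1 turns Theorem 3 into a finite test. Section 3.2 gives the algorithm, and Section 3.3 shows that the problem is hard when $q$ is unrestricted.

### 3.1 Test Vectors

There are exponentially many minors, so we transfer the vertex in Theorem 3 to the original item set. Fix an $s$-decomposition, and let $M$ be as in Theorem 3. A **test vector** is a vector $u\in[0,1]^N$ that has

- order at most $M$,
- at most $14s^2q$ distinct positive values,
- at most $5s^2q$ nonzero entries on $A$, and
- at most $28s^3q$ changes along $B$.

Let $\mathcal T$ be the set of test vectors that lie in $Q$. Let $\mathcal L$ consist of the members of $\mathcal T$ of order at most $q$. By Proposition 5, $\mathcal L$ contains every vertex of $Q$ of order at most $q$.

**Proposition 6.** *KP is $q$-complete if and only if $\mathcal T\subseteq\mathrm{conv}(\mathcal L)+\mathbb R^N_+$.*

*Proof.* If $\kappa\le q$, then $\mathrm{conv}(\mathcal L)+\mathbb R^N_+=Q$, which contains $\mathcal T$.

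Suppose that $\kappa>q$, and take $U$, $Z$ and $w$ from Theorem 3. Define $u$ to equal $w$ on $U$ and $0$ on $Z$. Give the value 1 to every deleted item of $B$ and to the first deleted item of each chain. Give the value 0 to the other deleted items. A minimal heavy set either lies in $U\cup Z$ or contains a deleted item of value 1. Hence $u\in Q$.

Let $\Omega$ consist of 1 and the values of $w$. For as long as possible, replace an entry of $u$ on $B$ by a smaller element of $\Omega\cup\{0\}$ while keeping $u\in Q$. The entries on $U$ never change, because $u|_U$ stays in $Q(U,Z)$ and the vertex $w$ is a minimal point of that polyhedron. By Theorem 3 and Proposition 5(b), the final vector $u$ belongs to $\mathcal T$.

Suppose that $u\ge\sum_t\alpha_tu^t$, where $u^t\in\mathcal L$, $\alpha_t>0$ and $\sum_t\alpha_t=1$. Each $u^t$ vanishes on $Z$, so $u^t|_U\in Q(U,Z)$. Since $w$ is a vertex, $w=u^t|_U$ for every $t$. Then $w$ has order at most $q$, a contradiction. ∎

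### 3.2 Algorithm

**Theorem 5.** *Given $a$, $b$ and $q$, one can decide whether KP is $q$-complete in $(nq)^{O(q^7)}$ steps, where each addition or comparison involving the input numbers counts as one step. If KP is $q$-complete, all its facets can be listed within the same bound.*

*Proof.* The algorithm has four steps.

1. Generate the live sets level by level. Each set live at $\ell$ is $X$ or $X+\ell$ for some $X$ live at $\ell-1$. Reject as soon as more than $(n+1)^q$ pairs $(\ell,X)$ have been found. Also reject if the spread exceeds $7q^2$.
2. Compute an $s$-decomposition with $s=7q^2+1$. List the minimal heavy sets, which are among the sets $X+r$ with $X$ live at $r-1$.
3. Enumerate the test vectors and check each against this list, obtaining $\mathcal T$ and $\mathcal L$.
4. Use linear programming to check whether each $u\in\mathcal T$ lies in $\mathrm{conv}(\mathcal L)+\mathbb R^N_+$. Accept if all of them do, and reject otherwise.

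Rejection in the first step is correct by Theorems 1 and 2. The last step is correct by Proposition 6.

A test vector is specified by its order, its set of positive values, and the positions and values of $O(s^3q)$ nonzero entries and changes. The order and the value set can be chosen in $M^{O(s^2q)}$ ways, and $\log M=O(s\log(sq))$. So there are $(nsq)^{O(s^3q)}=(nq)^{O(q^7)}$ test vectors. The linear programs involve only these vectors, and their sizes do not depend on the magnitudes of $a$ and $b$.

On acceptance, the bounds and the inequalities $u\cdot(1-y)\ge1$ for $u\in\mathcal L$ describe KP, by Proposition 1(b). Removing the redundant inequalities by linear programming leaves the facets. ∎

**Remark 2.** For fixed $q$, Theorem 5 makes exact separation and linear optimization polynomial over every $q$-complete knapsack polytope, however large its weights are.

### 3.3 Unrestricted Order

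**Theorem 6.** *If $q$ is given in binary as part of the input, then deciding whether KP is $q$-complete is coNP-hard.*

*Proof.* Consider a SUBSET SUM instance with positive integers $c_1,\dots,c_k$ and target $t\ge1$. Discard the numbers above $t$ and append two copies of $t+1$. This does not change the answer, and we again write $k$ for the number of integers.

Put $q=k!$ and $m=k^2$, so that $2^m>q$. Take $k$ large items of weights $2^{m+1}c_i$, and a set $G$ of items of weights
$$1,1,1,\;2,2,\;4,4,\;\dots,\;2^{m-1},2^{m-1}.$$
Then $a(G)=2^{m+1}-1$. Choose $b$ so that $\lambda=2^{m+1}t+2^m$. The two appended numbers ensure that every item fits in the knapsack.

A set is light if the numbers $c_i$ of its large items sum to less than $t$, and it is heavy if they sum to more than $t$. Suppose first that no subset sums to $t$. Then no minimal heavy set meets $G$, so every vertex of $Q$ vanishes on $G$. Its nonzero entries solve a nonsingular $0/1$ system of size at most $k$. Hence $\kappa\le k!=q$.

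Now suppose that a set $Z$ of large items has $c(Z)=t$. The minor $(G,Z)$ has surplus $2^m$, and $w=a|_G/2^m$ lies in $Q(G,Z)$. For $0\le j<m$, consider the sets with two items of weight $2^j$ and one item of each weight $2^{j+1},\dots,2^{m-1}$. All of them are tight at $w$.

For any vector at which these sets are tight, the sets with $j=0$ force items of equal weight to have equal entries. Comparing the sets for $j$ and $j+1$ then forces the entry to double whenever the weight doubles. So $w$ is the only such vector, and it is a vertex of order $2^m$. By Proposition 1(a), $\kappa>q$. ∎

## 4 Conclusions

In this paper, we characterized the knapsack polytopes that are completely described by partition cover inequalities of order at most $q$, and we recognized them in polynomial time for every fixed $q$. For fixed $q$, these polytopes have polynomially many minimal covers and facets, and their maximal packings have a simple chain structure.

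The results are theoretical. The exponent $O(q^7)$ makes the full algorithm impractical, although its first step is a much cheaper test that can rule out $q$-completeness. We leave open whether recognition is fixed-parameter tractable in $q$, and where the largest possible number of facets lies between $n^q$ and $n^{3q-2}$.

## References

Anand, G., Jayaswal, S., and Srirangacharyulu, B. (preprint). Facets of the knapsack polytope from non-minimal covers.

Balas, E. (1975). Facets of the knapsack polytope. *Mathematical Programming*, 8:146–164.

Benchetrit, Y., Fiorini, S., Huynh, T., and Weltge, S. (2018). Characterizing polytopes in the 0/1-cube with bounded Chvátal–Gomory rank. *Mathematics of Operations Research*, 43. arXiv:1611.06593.

Bhowmik, S., Anand, G., and Jayaswal, S. (2026). Characterization of knapsack polytopes using minimal cover inequalities. Optimization Online.

Bienstock, D. and Zuckerberg, M. (2018). Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets. arXiv:1806.07435.

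Chen, R. and Zhu, H. (2022). The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311.

Faenza, Y., Malinović, I., Mastrolilli, M., and Svensson, O. (2018). On bounded pitch inequalities for the min-knapsack polytope. arXiv:1801.08850.

Klabjan, D., Nemhauser, G. L., and Tovey, C. (1998). The complexity of cover inequality separation. *Operations Research Letters*, 23:35–40.

Laurent, M. and Sassano, A. (1992). A characterization of knapsacks with the max-flow–min-cut property. *Operations Research Letters*, 11:105–110.

Lehman, A. (1990). The width-length inequality and degenerate projective planes. In *Polyhedral Combinatorics*, DIMACS Series 1, pages 101–105. American Mathematical Society.

Weismantel, R. (1997). On the 0/1 knapsack polytope. *Mathematical Programming*, 77:49–68.

Wolsey, L. A. (1975). Faces for a linear inequality in 0–1 variables. *Mathematical Programming*, 8:165–178.
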